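\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\def\real{\mathbb{R}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\begin{document}
\begin{center}
\bf\Large Attainability of Amari's Minkowski metric\\
in a multidimensional non-regular location shift family
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask whether the limit of the relative R\'{e}nyi entropy between two nearby distributions gives the optimal large deviation rate for a vector location parameter. We treat densities on a bounded convex set that behave like the power $\kappa-1$ of the distance to the boundary, where $0<\kappa<2$. If opposite normal directions carry equal weight, as they do for centrally symmetric densities, then Amari's Minkowski metric gives the exact rate for small errors, in every dimension and every norm. For $1<\kappa<2$, this balance condition is also necessary. For $1\le\kappa<2$, we determine the largest possible loss without it, over all dimensions.
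\end{abstract}

\section{Introduction}
In a regular family with Fisher information matrix $J$, Bahadur's bound \cite{Bah} for the exponent of the probability of an error of norm greater than $\epsilon$ is approximately $\frac{\epsilon^2}{2}\min_{\|v\|=1}v^TJv$. When the support moves with the parameter, $J$ can be infinite. For a shift family $f_\theta(x)=f(x-\theta)$ on the line, Hayashi \cite{H1} computed the limit of the relative R\'{e}nyi entropy $I^s(p\|q)=-\log\int p^sq^{1-s}$ between nearby members. If $f$ behaves like $x^{\kappa-1}$ at the ends of its support and $0<\kappa<2$, a shift $\epsilon$ gives an entropy of order $\epsilon^\kappa$. In \cite{H2}, he derived large deviation bounds for interval and point estimation from these limits, and attained them in several cases.

Amari \cite{Ama} had earlier suggested replacing the Fisher metric of such a family by a Minkowski metric, which up to normalization is
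\begin{equation}\label{F}
F(v):=\lim_{\epsilon\to+0}\epsilon^{-1}I^{1/2}(f_\theta\|f_{\theta+\epsilon v})^{1/\kappa}.
\end{equation}
On the line, $F$ is just a number. Its shape appears only for a vector parameter, and we ask whether this shape is the shape of the best possible error. That is, for a given norm, is the optimal coefficient of $\epsilon^\kappa$ in the error exponent equal to
\begin{equation}\label{aF}
\alpha_F:=2^\kappa\min_{\|v\|=1}F(v)^\kappa\ ?
\end{equation}
In a regular family, $\kappa=2$ and $F(v)^2=v^TJv/8$, so (\ref{aF}) is Bahadur's coefficient.

The difficulty is that $F$ compares only two distributions. In $\real^d$, balls can meet pairwise without having a common point, so an estimator may have to confront $d+1$ distributions at once. General variational descriptions of optimal exponents are known. Puhalskii and Spokoiny \cite{PS} proved a large deviation minimax theorem, and for finitely many hypotheses the exponent is given by multivariate Chernoff informations \cite{MNW,PL}. These descriptions do not say when two points suffice. The attainability of two-point rates on the line was studied in \cite{CV}, without exact constants. A directional quantity like (\ref{F}) was used in \cite{LMY} to bound the quadratic risk from below.

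We answer the question for the densities of Section \ref{s2}, whose boundary behavior is summarized by a measure $S$ on the unit sphere.
\begin{itemize}
\item If $S$ is even, then $\alpha_F$ is the optimal coefficient for both interval and point estimation, for all $0<\kappa<2$, all $d$ and all norms (Theorem \ref{t2}). This includes $\kappa<1$, where $F$ need not be convex.
\item For $1<\kappa<2$, the optimal coefficient for point estimation is $\alpha_F$ in every norm only if $S$ is even. Evenness means exactly that the R\'{e}nyi limits for $\epsilon\to+0$ and $\epsilon\to-0$ agree, which Hayashi \cite{H1} observed can fail (Theorem \ref{t3}).
\item For $1\le\kappa<2$, we find the largest fraction of $\alpha_F$ that can be guaranteed for all $S$ and $d$. In this range, the two-point Chernoff bound can be unattainable in every dimension $d\ge2$ (Theorem \ref{t4}).
\item For uniform densities in dimension $d$, the guaranteed fraction is $(d+1)/(2d)$, and only simplices are extremal (Theorem \ref{t5}).
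\end{itemize}

The geometric content is a family of inequalities for the circumradius. For the uniform density on a ball and the Euclidean norm, Theorem \ref{t2} amounts to Linhart's theorem that segments minimize the mean width for a given circumradius \cite{Lin,BH}. The constant in Theorem \ref{t5} is that of Bohnenblust's form of Jung's theorem \cite{Boh}. Our reduction of estimation to geometry (Lemma \ref{l1}) uses standard tools, and we claim no novelty for its principle. The main new steps are Lemmas \ref{l2} and \ref{l3}.

\section{Convex support case}\label{s2}
Let $K\subset\real^d$ be a nonempty bounded open convex set, and let $\rho(x)$ be the distance from $x\in K$ to $\partial K$. Let $\sigma$ be the surface measure of $\partial K$, and $u(y)$ the inner unit normal, which is unique for $\sigma$-almost every $y$. Throughout, $0<\kappa<2$, and $f$ is a probability density that is positive and locally Lipschitz in $K$ and zero elsewhere. We assume that
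\begin{gather}
f\le C\rho^{\kappa-1},\qquad |\nabla\log f|\le C/\rho\qquad\hbox{almost everywhere in }K,\label{c1}\\
f(x)/\rho(x)^{\kappa-1}\to A(y)\quad\hbox{as }K\ni x\to y,\quad\hbox{for $\sigma$-almost every }y.\label{c2}
\end{gather}
Let $S$ be the image of the measure $A\,d\sigma$ under $y\mapsto u(y)$. We also assume that the support of $S$ spans $\real^d$. We call $f$ \emph{balanced} if $S$ is invariant under $u\mapsto-u$.

Every centrally symmetric $f$ of this class is balanced. One example is $f\propto(1-|x|_K^2)^{\kappa-1}$, where $K$ is the unit ball of an arbitrary norm $|\cdot|_K$. The uniform density on any $K$ satisfies the assumptions with $\kappa=1$. For $\kappa\ge1$ they also hold for the Dirichlet density
\begin{equation}\label{dir}
f(x)\propto\prod_{k=0}^d x_k^{\kappa-1}\quad\hbox{on}\quad\Big\{x_k>0,\ \sum_{k=0}^d x_k=1\Big\},
\end{equation}
which is not balanced when $d\ge2$.

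Let $\Delta_m$ be the set of probability vectors with $m$ entries. For $\lambda\in\Delta_m$ we put
\[
G_\lambda(p_1,\dots,p_m):=\sum_i\lambda_ip_i-\prod_ip_i^{\lambda_i},\qquad
I^\lambda(p_1,\dots,p_m):=-\log\int\prod_ip_i^{\lambda_i}.
\]
We use the convention $0^0=0$, so the product vanishes whenever some $p_i$ does. Then $G_\lambda$ is nonnegative, and it is continuous and concave in $\lambda$. Let $h_x(z)$ be $(z-x)^{\kappa-1}$ for $z>x$ and $0$ otherwise. For $x_i\in\real$ and $v_i\in\real^d$, define
\begin{align*}
\phi_\lambda(x_1,\dots,x_m)&:=\int_\real G_\lambda(h_{x_1}(z),\dots,h_{x_m}(z))\,dz,\\
\Phi_\lambda(v_1,\dots,v_m)&:=\int\phi_\lambda(u\cdot v_1,\dots,u\cdot v_m)\,S(du).
\end{align*}

\begin{thm}\label{t1}
The function $\Phi$ is finite and continuous in $(\lambda,v_1,\dots,v_m)$, and
\[
\lim_{\epsilon\to+0}\epsilon^{-\kappa}I^\lambda(f_{\epsilon v_1},\dots,f_{\epsilon v_m})=\Phi_\lambda(v_1,\dots,v_m)
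\]
uniformly for $\lambda\in\Delta_m$ and bounded $v_i$.
\end{thm}

The proof is in Appendix \ref{aA}. The case $d=1$, $m=2$ was computed in \cite[Theorem 1]{H1}. That theorem, applied to a beta density, evaluates $\varphi(s):=\phi_{(s,1-s)}(0,1)$. Its three formulas for $\kappa<2$ combine into
\begin{equation}\label{phi}
\varphi(s)=\frac{s\,\Gamma(2-\kappa)\,\Gamma(\kappa+(1-\kappa)s)}{\kappa\,\Gamma(1+(1-\kappa)s)},\qquad
\varphi(\tfrac12)=\frac{\Gamma(\frac{1+\kappa}2)\,\Gamma(1-\frac\kappa2)}{2^\kappa\kappa\sqrt\pi}.
\end{equation}
By scaling, the limit $J^s(v):=\lim_{\epsilon\to+0}\epsilon^{-\kappa}I^s(f_0\|f_{\epsilon v})$ and the metric (\ref{F}) are
\begin{align}
J^s(v)&=\int\big[\varphi(s)(u\cdot v)_+^\kappa+\varphi(1-s)(u\cdot v)_-^\kappa\big]S(du),\label{J}\\
F(v)^\kappa&=\varphi(\tfrac12)\int|u\cdot v|^\kappa S(du).\nonumber
\end{align}
In particular, $F(v)>0$ for $v\ne0$, and $F$ is a norm when $\kappa\ge1$.

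\section{Relation between the limits and large deviation rates}
Fix a norm $\|\cdot\|$ on $\real^d$. For a sequence $\vec T=\{T_n\}$ of estimators based on $n$ independent observations, put
\begin{gather*}
\beta(\vec T,\epsilon):=\inf_{\theta\in\real^d}\liminf_{n\to\infty}\frac{-1}n\log f^n_\theta\{\|T_n-\theta\|>\epsilon\},\\
\alpha_1:=\limsup_{\epsilon\to+0}\sup_{\vec T}\frac{\beta(\vec T,\epsilon)}{\epsilon^\kappa},\qquad
\alpha_2:=\sup_{\vec T}\liminf_{\epsilon\to+0}\frac{\beta(\vec T,\epsilon)}{\epsilon^\kappa}.
\end{gather*}
These are the coefficients of \cite{H1,H2}, except that our infimum runs over all $\theta$ rather than over a shrinking neighborhood. The estimator may depend on $\epsilon$ in $\alpha_1$ (interval estimation), but not in $\alpha_2$ (point estimation). Hence $\alpha_2\le\alpha_1$.

A system $(v_i,D_i)_{i=1}^m$ with $v_i\in\real^d$ and $D_i\ge0$ is called \emph{admissible} if
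\[
\sum_i\lambda_iD_i\ge\Phi_\lambda(v_1,\dots,v_m)\quad\hbox{for all }\lambda\in\Delta_m.
\]
An \emph{$\alpha$-center} of the system is a point $c$ with $\alpha\|v_i-c\|^\kappa\le D_i$ for all $i$. We write $R(v_1,\dots,v_m):=\min_c\max_i\|v_i-c\|$ for the circumradius.

\begin{lem}\label{l1}
Let $\alpha>0$.
\begin{enumerate}
\item[(i)] If $\alpha_2\ge\alpha$, then every admissible system has an $\alpha$-center.
\item[(ii)] If every admissible system with $m\le d+1$ has an $\alpha$-center, then $\alpha_2\ge\alpha$.
\item[(iii)] If the $v_i$ are not all equal, then
$\alpha_1\le\max_\lambda\Phi_\lambda(v_1,\dots,v_m)/R(v_1,\dots,v_m)^\kappa$.
\end{enumerate}
\end{lem}

Applied to two points $\pm v$, part (iii) gives the vector form of Hayashi's first bound, the two-point Chernoff bound:
\begin{equation}\label{two}
\alpha_1\le\overline\alpha_1:=2^\kappa\min_{\|v\|=1}\max_{0\le s\le1}J^s(v).
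\end{equation}
Clearly $\alpha_F\le\overline\alpha_1$.

\section{Balanced case}
\begin{thm}\label{t2}
Let $f$ be balanced and $0<\kappa<2$. Then, for every norm,
\[
\alpha_1=\alpha_2=\alpha_F=\frac{\Gamma(\frac{1+\kappa}2)\,\Gamma(1-\frac\kappa2)}{\kappa\sqrt\pi}\min_{\|v\|=1}\int|u\cdot v|^\kappa S(du).
\]
Moreover, for each $\eta>0$, a single sequence $\vec T$ satisfies $\liminf_{\epsilon\to+0}\epsilon^{-\kappa}\beta(\vec T,\epsilon)\ge(1-\eta)\alpha_F$ for all norms simultaneously.
\end{thm}

For example, for $f\propto(1-|x|^2)^{\kappa-1}$ on the Euclidean unit ball and the Euclidean norm,
\[
\alpha_1=\alpha_2=\frac{2^\kappa\,\Gamma(\frac{1+\kappa}2)^2\,\Gamma(1-\frac\kappa2)\,\Gamma(\kappa+\frac d2)}{\pi\,\Gamma(1+\kappa)\,\Gamma(\frac{\kappa+d}2)}.
\]

\begin{proof}
The function $s\mapsto J^s(v)$ is concave, and by (\ref{J}) it is symmetric about $\frac12$. Thus $\overline\alpha_1=\alpha_F$. By (\ref{two}) and Lemma \ref{l1}(ii), it suffices to find an $\alpha_F$-center of an admissible system. Note that $\alpha_F^{1/\kappa}\|\cdot\|\le2F$. For $\lambda\in\Delta_m$, put $\bar v:=\sum_i\lambda_iv_i$.

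Let $\kappa\ge1$. Integrating (\ref{sym}) of Lemma \ref{l2} below against the even measure $S$, we get
\[
\sum_i\lambda_iD_i\ge\Phi_\lambda(v_1,\dots,v_m)\ge2^\kappa\sum_i\lambda_iF(v_i-\bar v)^\kappa\ge\alpha_F\sum_i\lambda_i\|v_i-\bar v\|^\kappa.
\]
The function $\sum_i\lambda_i(\alpha_F\|v_i-c\|^\kappa-D_i)$ is linear in $\lambda$ and convex in $c$. The minimax theorem, with $c$ in the convex hull of the $v_i$, therefore gives an $\alpha_F$-center.

Let $\kappa<1$, and put $r_i:=D_i^{1/\kappa}$. Lemma \ref{l3} below gives
\[
\alpha_F^{1/\kappa}\sum_i\lambda_i\|v_i-\bar v\|\le2\sum_{i,j}\lambda_i\lambda_jF(v_i-v_j)\le\Big(\sum_i\lambda_i\sqrt{r_i}\Big)^2\le\sum_i\lambda_ir_i.
\]
Now we apply the minimax theorem to $\sum_i\lambda_i(\alpha_F^{1/\kappa}\|v_i-c\|-r_i)$.

For the last assertion, let $\hat F$ be the largest norm with $\hat F\le F$. Choose $\vec T$ with coefficient at least $(1-\eta)2^\kappa$ for $\hat F$. Every norm satisfies $\alpha_F^{1/\kappa}\|\cdot\|\le2\hat F$, so this $\vec T$ has the required property.
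\end{proof}

To state the two lemmas, we put
\begin{gather}
M(s):=s(1-s)^\kappa+(1-s)s^\kappa,\nonumber\\
e(s):=\frac{\varphi(s)}{2^\kappa\varphi(\frac12)M(s)},\qquad e_\kappa:=\inf_{0<s<1}e(s).\label{e}
\end{gather}

\begin{lem}\label{l2}
Let $1\le\kappa<2$, $x\in\real^m$, $\lambda\in\Delta_m$ and $\bar x:=\sum_i\lambda_ix_i$. Then
\begin{align}
\tfrac12\big(\phi_\lambda(x)+\phi_\lambda(-x)\big)&\ge2^\kappa\varphi(\tfrac12)\sum_i\lambda_i|x_i-\bar x|^\kappa,\label{sym}\\
\phi_\lambda(x)&\ge e_\kappa\,2^\kappa\varphi(\tfrac12)\sum_i\lambda_i|x_i-\bar x|^\kappa.\label{asym}
\end{align}
Moreover, $e_\kappa\ge\frac12$, and $e(s)<1$ for $\frac14\le s<\frac12$.
\end{lem}

\begin{lem}\label{l3}
Let $f$ be balanced and $0<\kappa<1$. For every admissible system and every $\mu\in\Delta_m$,
\[
2\sum_{i,j}\mu_i\mu_jF(v_i-v_j)\le\Big(\sum_i\mu_iD_i^{1/(2\kappa)}\Big)^2.
\]
\end{lem}

\section{Unbalanced case}
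We first show that the balance condition cannot be weakened when $1<\kappa<2$.

\begin{thm}\label{t3}
If $1\le\kappa<2$, then $\alpha_2\le\alpha_F$ for every norm. If $1<\kappa<2$, the following are equivalent.
\begin{enumerate}
\item[(a)] $f$ is balanced.
\item[(b)] $J^s(v)=J^s(-v)$ for all $s$ and $v$.
\item[(c)] $\alpha_2=\alpha_F$ for every norm.
\item[(d)] $\alpha_2=2^\kappa$ for the norm $F$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix $v$, and put $D_\pm:=F(v)^\kappa\pm\frac12\partial_sJ^s(v)|_{s=1/2}$. A concave function lies below its tangent, so $\{(0,D_+),(v,D_-)\}$ is admissible. Lemma \ref{l1}(i) and the triangle inequality give
\begin{equation}\label{tan}
\alpha_2^{1/\kappa}\|v\|\le D_+^{1/\kappa}+D_-^{1/\kappa}\le2F(v).
\end{equation}
This proves $\alpha_2\le\alpha_F$, which for $d=1$ is contained in \cite{H2}.

Let $\kappa>1$. By (\ref{J}) and Theorem \ref{t2}, (a) implies (b) and (c). Clearly (c) implies (d). Under (d), equality holds throughout (\ref{tan}), so $D_+=D_-$ by strict concavity. Under (b), $D_+=D_-$ because $J^s(-v)=J^{1-s}(v)$. In both cases, (\ref{J}) gives
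\[
\varphi'(\tfrac12)\int\sgn(u\cdot v)|u\cdot v|^\kappa S(du)=0\quad\hbox{for all }v.
\]
By (\ref{phi}), $\varphi'(\frac12)/\varphi(\frac12)=\pi(\kappa-1)\cot\frac{\pi(\kappa-1)}2>0$.

For $0<\kappa<2$, $\kappa\ne1$, a finite measure $S$ on the sphere is determined by the two functions $\int|u\cdot v|^\kappa S(du)$ and $\int\sgn(u\cdot v)|u\cdot v|^\kappa S(du)$ of $v$. This is the uniqueness of the spectral measure of a stable law \cite[Theorem 2.3.1]{ST}. Hence $S$ equals its reflection, which is (a).
\end{proof}

The next theorem gives the largest possible loss in terms of the constant (\ref{e}). We have $e_1=\frac12$, and numerically $e_{3/2}\approx0.72$.

\begin{thm}\label{t4}
Let $1\le\kappa<2$. Then $\alpha_2\ge e_\kappa\alpha_F$ for every $d$, every $f$ of Section \ref{s2} and every norm. For the Dirichlet density (\ref{dir}) and the norm $F$, we have $\alpha_1<\alpha_F\le\overline\alpha_1$ for every $d\ge2$, and
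\[
\lim_{d\to\infty}\frac{\alpha_1}{\alpha_F}=\lim_{d\to\infty}\frac{\alpha_2}{\alpha_F}=e_\kappa.
\]
\end{thm}

\begin{proof}
The lower bound follows as in Theorem \ref{t2}, with (\ref{asym}) in place of (\ref{sym}).

For (\ref{dir}), the shifts are the vectors $v=(v^{(0)},\dots,v^{(d)})$ with sum zero, and $S$ has equal masses on the $d+1$ facet normals. Thus, for a constant $C>0$,
\[
\Phi_\lambda(v_1,\dots,v_m)=C\sum_k\phi_\lambda(v_1^{(k)},\dots,v_m^{(k)}),\qquad F(v)^\kappa=C\varphi(\tfrac12)\sum_k|v^{(k)}|^\kappa.
\]
Let $s=j/(d+1)$ with $1\le j\le d$. Let the $v_i$ be all the vectors with $j$ coordinates equal to $s-1$ and the others equal to $s$. Permutations of the coordinates act transitively on them. By concavity, $\Phi_\lambda$ is largest for the uniform $\lambda$, where it equals $C(d+1)\varphi(s)$. By convexity, $0$ is a circumcenter, so $R^\kappa=C(d+1)\varphi(\frac12)M(s)$. Since $\alpha_F=2^\kappa$, Lemma \ref{l1}(iii) gives
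\begin{equation}\label{dirb}
e_\kappa\le\frac{\alpha_2}{\alpha_F}\le\frac{\alpha_1}{\alpha_F}\le\min_{1\le j\le d}e\Big(\frac j{d+1}\Big).
\end{equation}
The right side tends to $e_\kappa$ as $d\to\infty$. For $d\ge2$, some $j/(d+1)$ lies in $[\frac14,\frac12)$, so the right side is less than $1$ by Lemma \ref{l2}.
\end{proof}

For uniform densities, we can identify the worst case in each dimension.

\begin{thm}\label{t5}
Let $f$ be uniform on $K$. Then $\alpha_1=\alpha_2\ge\frac{d+1}{2d}\alpha_F$ for every norm. Equality in the last inequality holds for some norm if and only if $K$ is a simplex, and then it holds for the norm $F$.
\end{thm}

\begin{proof}
Here $\phi_\lambda(x)=\max_ix_i-\sum_i\lambda_ix_i$, and $\int u\,S(du)=0$ by the divergence theorem. Hence $\Phi_\lambda$ equals $\Phi:=\int\max_i(u\cdot v_i)S(du)$ for every $\lambda$. Lemma \ref{l1} shows that $\alpha_1=\alpha_2$ is the minimum of $\Phi/R$ over $(d+1)$-tuples with $R>0$. This minimum is attained, by compactness.

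We have $F(v_i-v_j)=\int\max\{u\cdot v_i,u\cdot v_j\}S(du)\le\Phi$. For $m$ points, the minimax theorem gives a point $c$ in their convex hull and $\mu\in\Delta_m$ such that
\begin{equation}\label{jung}
\alpha_F\max_i\|v_i-c\|\le2\sum_{i\ne j}\mu_i\mu_jF(v_i-v_j)\le2\Big(1-\frac1m\Big)\Phi.
\end{equation}
Taking $m=d+1$ proves the inequality.

Suppose that a $(d+1)$-tuple gives equality. Its points are affinely independent. Otherwise, (\ref{jung}) for its $d$-point subsets and Helly's theorem in its affine hull would give a smaller radius. Equality in (\ref{jung}) also forces $F(v_i-v_j)=\Phi$ for all $i\ne j$. Thus, for $S$-almost every $u$, at least $d$ of the numbers $u\cdot v_i$ equal their maximum. So $S$ is carried by the $d+1$ outer facet normals of the simplex spanned by the $v_i$. Hence $K$ is bounded by $d+1$ hyperplanes and is a simplex.

Conversely, every simplex is an affine image of the one in (\ref{dir}), and (\ref{dirb}) applies with $e(\frac1{d+1})=\frac{d+1}{2d}$.
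\end{proof}

For a uniform density, $J^s(v)=\frac12\int|u\cdot v|S(du)$ depends only on the even part of $S$. Hence an equilateral triangle and a suitably scaled regular hexagon with sides parallel to those of the triangle have the same limits $J^s(v)$ for all $s$ and $v$. Yet their optimal coefficients for the common norm $F$ are $\frac32$ and $2$. Thus, when $\kappa=1$, the pairwise R\'{e}nyi limits do not determine the optimal rate.

\section{Conclusion}
For balanced densities of our class, Amari's metric plays the role of the Fisher metric in large deviation theory, in all directions at once. For $1<\kappa<2$, the only obstruction is the disagreement of the two one-sided R\'{e}nyi limits. We have not determined the largest loss for unbalanced densities with $\kappa<1$. Nor do we treat $\kappa\ge2$ or unbounded supports.

\appendix
\section{Proof of Theorem \ref{t1}}\label{aA}
Since $I^\lambda=-\log(1-\int G_\lambda)$, it suffices to show that
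\[
\epsilon^{-\kappa}\int G_{\lambda'}(f_{\epsilon v_1'},\dots,f_{\epsilon v_m'})\,dx\to\Phi_\lambda(v_1,\dots,v_m)<\infty
\]
along every sequence with $\epsilon\to+0$, $\lambda'\to\lambda$ and $v_i'\to v_i$. This gives both the continuity and the uniformity.

We may assume that $K$ contains the ball of radius $r_0$ about $0$. Write $x=(1-\epsilon\tau)y$ with $y\in\partial K$ and $\tau<1/\epsilon$. Put $H(y):=-u(y)\cdot y$ and $p_i:=\epsilon^{1-\kappa}f(x-\epsilon v_i')$. The quantity above becomes
\begin{equation}\label{polar}
\int_{\partial K}\int_{-\infty}^{1/\epsilon}G_{\lambda'}(p_1,\dots,p_m)(1-\epsilon\tau)^{d-1}H(y)\,d\tau\,\sigma(dy).
\end{equation}
Where the normal is unique, the signed distance to $\partial K$ is differentiable with gradient $u(y)$. By (\ref{c2}), for almost every $(\tau,y)$,
\[
p_i\to A(y)\,h_{u(y)\cdot v_i}(\tau H(y)).
\]
If $A(y)>0$, any $p_i$ with limit zero is eventually zero. If $A(y)=0$, we use $0\le G_{\lambda'}\le\max_ip_i$. So $G_{\lambda'}(p_1,\dots,p_m)$ converges almost everywhere to $G_\lambda$ of the limits.

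Choose $\tau_0>0$ with $|v_i'|\le r_0\tau_0/2$ along the sequence. For $\tau<-\tau_0$, all $p_i$ vanish. For $\tau>\tau_0$, the distance $\rho$ is comparable to $\epsilon\tau$ on the convex hull of the points $x-\epsilon v_i'$. Taylor's formula for the exponential and (\ref{c1}) then give
\[
G_{\lambda'}\le\tfrac12\max_ip_i\cdot\max_{i,j}\log^2(p_i/p_j)\le C'\tau^{\kappa-3},
\]
which is integrable.

For $|\tau|\le\tau_0$, the $p_i$ are bounded if $\kappa\ge1$. If $\kappa<1$, choose $l>1$ with $l(1-\kappa)<1$. The integral of $p_i^l$ over this region is at most
\[
C'\epsilon^{-1}\int_{0<\rho<C'\epsilon}(\rho/\epsilon)^{l(\kappa-1)}dx=O(1),
\]
so the integrand is uniformly integrable there. We may therefore pass to the limit in (\ref{polar}), and the substitution $z=\tau H(y)$ gives $\Phi_\lambda$.

The same estimates show that $\sup_\lambda G_\lambda(h_{u\cdot v_1}(z),\dots,h_{u\cdot v_m}(z))$ is integrable with respect to $S(du)\,dz$.

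\section{Proof of Lemma \ref{l1}}
For nonnegative functions we write $D(q\|p):=\int(q\log\frac qp-q+p)$. The integrand is nonnegative, and for probability densities this is the Kullback--Leibler divergence. We need a form of the familiar duality between R\'{e}nyi and Kullback--Leibler quantities.

\begin{lem}\label{l4}
Let $p_1,\dots,p_m$ be nonnegative measurable functions such that $\sup_\lambda G_\lambda(p)$ is integrable. Suppose that $\int G_\lambda(p)\le\sum_i\lambda_iD_i$ for all $\lambda\in\Delta_m$. Then, for some $\lambda$, the function $q=\prod_ip_i^{\lambda_i}$ satisfies $D(q\|p_i)\le D_i$ for all $i$.
\end{lem}

\begin{proof}
Let $\lambda$ maximize the continuous function $\int G_\lambda(p)-\sum_j\lambda_jD_j$, whose maximum is at most $0$. Let $\lambda(t)$ be the mixture of $\lambda$ and the $i$th vertex of $\Delta_m$ with weights $1-t$ and $t$. Then
\[
\int\big[(1-t)q+tp_i-q^{1-t}p_i^t\big]=\int G_{\lambda(t)}(p)-(1-t)\int G_\lambda(p)\le tD_i.
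\]
Divide by $t$ and apply Fatou's lemma as $t\to+0$.
\end{proof}

\subsection{Upper bounds}
Suppose that an admissible system has no $\alpha$-center. By compactness, there are $r_i$ and $D_i'$ with $D_i<D_i'<\alpha r_i^\kappa$ such that the closed balls with centers $v_i$ and radii $r_i$ have no common point.

For small $\epsilon$, Theorem \ref{t1} and Lemma \ref{l4} give $q$ with $D(q\|f_{\epsilon v_i})\le\epsilon^\kappa D_i'$ and with mass $Z=1-O(\epsilon^\kappa)$. Put $Q:=q/Z$. Since $D(q\|p)=ZD(Q\|p)+Z\log Z-Z+1$ for a probability density $p$, we have $D(Q\|f_{\epsilon v_i})\le\epsilon^\kappa D_i'/Z$.

For any $\vec T$, the events $E_{n,i}:=\{\|T_n-\epsilon v_i\|>\epsilon r_i\}$ cover the sample space. So, for some $i$, we have $Q^n(E_{n,i})\ge1/m$ for infinitely many $n$. For these $n$ and any $\eta>0$, the law of large numbers for $\log(Q/f_{\epsilon v_i})$ gives
\[
f^n_{\epsilon v_i}(E_{n,i})\ge(1/m-o(1))\exp\{-n(D(Q\|f_{\epsilon v_i})+\eta)\}.
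\]
Consequently,
\[
\min_i\frac{\beta(\vec T,\epsilon r_i)}{(\epsilon r_i)^\kappa}\le\frac1Z\max_i\frac{D_i'}{r_i^\kappa}.
\]
Hence $\alpha_2<\alpha$, which proves (i). If all $D_i$ are equal, we can take all $r_i$ equal and obtain $\alpha_1<\alpha$. The choice $D_i=\max_\lambda\Phi_\lambda$ proves (iii).

\subsection{A center for every distribution}
Assume the hypothesis of (ii), and fix $0<\alpha'<\alpha$. We claim that there is $\delta>0$ such that every probability measure $Q$ has a point $c(Q)$ with
\begin{equation}\label{cen}
W(\theta-c(Q))\le D(Q\|f_\theta)\quad\hbox{for all }\theta,\qquad W(v):=\min\{\alpha'\|v\|^\kappa,\delta\}.
\end{equation}

Suppose that this fails for $\delta=1/k$ and $Q=Q_k$, for every $k$. We apply Helly's theorem to the compact balls defined by (\ref{cen}) for those $\theta$ with $D(Q_k\|f_\theta)<1/k$, and enlarge the resulting radii slightly. This gives points $\theta_{k,i}$ and numbers $\epsilon_{k,i}>0$, $0\le i\le d$, with $D(Q_k\|f_{\theta_{k,i}})\le\epsilon_{k,i}^\kappa<1/k$, such that no $c$ satisfies
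\begin{equation}\label{no}
\alpha'\|\theta_{k,i}-c\|^\kappa\le\epsilon_{k,i}^\kappa\quad\hbox{for all }i.
\end{equation}
We may assume that $\epsilon_{k,0}$ is the smallest of these numbers and that $\theta_{k,0}=0$. Jensen's inequality gives, for every subfamily of these points,
\begin{equation}\label{jen}
I^\lambda\big((f_{\theta_{k,i}})_i\big)\le\sum_i\lambda_iD(Q_k\|f_{\theta_{k,i}})\le\sum_i\lambda_i\epsilon_{k,i}^\kappa.
\end{equation}
In particular, $I^{1/2}(f_0\|f_{\theta_{k,i}})\le\epsilon_{k,i}^\kappa$. The function $\theta\mapsto\int\sqrt{f_0f_\theta}$ is continuous, has compact support, and is less than $1$ for $\theta\ne0$. So $\theta_{k,i}\to0$, and then $\theta_{k,i}=O(\epsilon_{k,i})$ by Theorem \ref{t1} and the positivity of $F$.

Pass to a subsequence with $\theta_{k,i}/\epsilon_{k,i}\to w_i$ and $\epsilon_{k,i}/\epsilon_{k,0}\to t_i\in[1,\infty]$. By (\ref{jen}) and Theorem \ref{t1}, the pairs $(t_iw_i,t_i^\kappa)$ with $t_i<\infty$ form an admissible system. Let $c$ be an $\alpha$-center of it. If $t_i=\infty$, then $\{(0,0),(w_i,1)\}$ is admissible for the same reason. Its $\alpha$-center must be $0$, so $\alpha\|w_i\|^\kappa\le1$. In both cases,
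\[
\lim_{k\to\infty}\alpha\|\theta_{k,i}-\epsilon_{k,0}c\|^\kappa/\epsilon_{k,i}^\kappa\le1.
\]
Thus $\epsilon_{k,0}c$ satisfies (\ref{no}) for large $k$, a contradiction.

\subsection{Construction of the estimator}
Round each coordinate of each observation down to a multiple of $1/\lceil n^{1/(2d)}\rceil$. Let $P_{n,\theta}$ be the law of one rounded observation, and $L_n$ the empirical distribution of the rounded sample. Since $P_{n,\theta}$ has $O(\sqrt n)$ atoms, the method of types gives
\begin{equation}\label{types}
f^n_\theta\{D(L_n\|P_{n,\theta})\ge t\}\le(n+1)^{O(\sqrt n)}e^{-nt}.
\end{equation}
For a possible value $L$ of $L_n$, put
\[
V_n(L,c):=\sup_\theta\,[W(\theta-c)-D(L\|P_{n,\theta})]_+,\qquad\eta_n:=\sup_L\inf_cV_n(L,c).
\]

We show that $\eta_n\to0$. Otherwise $\inf_cV_n(L^{(n)},c)>\eta>0$ along a subsequence. Each $L^{(n)}$ has finite divergence from some $P_{n,\theta}$. After translations by integer vectors, all $L^{(n)}$ are therefore carried by one compact set, and we may assume that $L^{(n)}\to Q$ weakly. Choose $\theta_n$ with
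\[
D(L^{(n)}\|P_{n,\theta_n})<W(\theta_n-c(Q))-\eta.
\]
The $\theta_n$ are bounded, so we may assume $\theta_n\to\theta$. Then $P_{n,\theta_n}\to f_\theta$ weakly, and the joint lower semicontinuity of $D$ contradicts (\ref{cen}).

Now choose $T_n$ with $V_n(L_n,T_n)\le\eta_n+1/n$. It is measurable because $L_n$ takes countably many values. If $\|T_n-\theta\|>\epsilon$, then
\[
D(L_n\|P_{n,\theta})\ge\min\{\alpha'\epsilon^\kappa,\delta\}-\eta_n-1/n.
\]
By (\ref{types}), $\beta(\vec T,\epsilon)\ge\min\{\alpha'\epsilon^\kappa,\delta\}$ for all $\epsilon$. Letting $\alpha'\to\alpha$ proves (ii).

\section{Proof of Lemma \ref{l2}}
We use the classical decomposition of a distribution into two-point distributions with the same mean. Fix $x$ and $\bar x$, and consider the polytope of all $\lambda\in\Delta_m$ with $\sum_i\lambda_ix_i=\bar x$. On it, the left sides of (\ref{sym}) and (\ref{asym}) are concave and the right sides are linear. So it suffices to check the vertices, which have at most two nonzero entries.

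With one nonzero entry, the right sides vanish. Otherwise, let $s$ and $1-s$ be the weights of $x_i\le x_j$, and put $w:=x_j-x_i$. Deleting points of weight zero cannot increase $\phi_\lambda$. Hence
\[
\phi_\lambda(x)\ge\varphi(s)w^\kappa,\qquad\phi_\lambda(-x)\ge\varphi(1-s)w^\kappa,\qquad\sum_k\lambda_k|x_k-\bar x|^\kappa=M(s)w^\kappa.
\]
This proves (\ref{asym}).

The inequality $\cosh((2s-1)t)-1\le(2s-1)^2(\cosh t-1)$, with $e^{2t}=p/q$, shows that
\[
G_{(s,1-s)}(p,q)+G_{(1-s,s)}(p,q)\ge8s(1-s)G_{(\frac12,\frac12)}(p,q).
\]
This also holds when $pq=0$. Integration gives $\varphi(s)+\varphi(1-s)\ge8s(1-s)\varphi(\frac12)$. Since $t^{\kappa-1}$ is concave, $2^\kappa M(s)\le4s(1-s)$, and (\ref{sym}) follows. The concavity of $\varphi$ gives $\varphi(s)\ge2s(1-s)\varphi(\frac12)$, so $e_\kappa\ge\frac12$.

Finally, put $a:=\kappa-1$ and $s=(1-\xi)/2$ with $0<\xi\le\frac12$. By (\ref{phi}), $\kappa\varphi(s)=s(1-as)B(\kappa-as,1-a)$, where $B$ is the beta function. The last factor is nondecreasing in $s$, so
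\[
\frac{\varphi(s)}{\varphi(\frac12)}\le2s\,\frac{1-as}{1-a/2}\le2s(1+a\xi).
\]
Also, $t^a\ge t-(1-a)t\log t\ge t-(1-a)t(t-1)$ for $t>0$. Therefore
\[
e(s)\le\frac{2(1+a\xi)/(1+\xi)}{(1-\xi)^a+(1+\xi)^a}\le\frac{1-(1-a)\xi/(1+\xi)}{1-(1-a)\xi^2}<1.
\]

\section{Proof of Lemma \ref{l3}}
Here $0<\kappa<1$. We put $b:=1-\kappa$ and $k_t(z):=|z-t|^{-b}$. We first prove an inequality on the line and then integrate it over the directions.

\subsection{An affine minorant}
\begin{lem}\label{l5}
Let $q\ge0$ be a measurable function on $\real$ that vanishes on $[0,1]$. Suppose that $\Lambda(t):=D(q\|k_t)/(2\varphi(\frac12))$ is finite on $[0,1]$. Then there is a positive affine function $l$ on $[0,1]$ with $l(0)l(1)=1$ and $\Lambda\ge l^{2\kappa}$.
\end{lem}

\begin{proof}
The function $k_t-k_{t'}$ is integrable with integral zero. For $z\notin[0,1]$, the function $\log|z-t|$ is concave in $t\in[0,1]$. Hence $\Lambda$ is concave. It is positive because $q$ vanishes on $[0,1]$.

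Let $Z_s$ have the beta distribution with parameters $bs$ and $b(1-s)$, and put
\[
\omega_s:=\E Z_s^\kappa=s\,b\,B(\kappa+bs,b)=\kappa\varphi(s),\qquad\gamma:=\omega_{1/2}^{-1/\kappa},\qquad r:=\Lambda^{1/\kappa}.
\]
Since $\omega_s/s$ is log-convex and decreasing,
\begin{equation}\label{om}
\omega_s\omega_{1-s}\ge4s(1-s)\omega_{1/2}^2,\qquad\hbox{and}\quad\omega_s\ge2s\,\omega_{1/2}\ \hbox{ if }s\le\tfrac12.
\end{equation}

The integrand of $sD(q\|k_t)+(1-s)D(q\|k_0)$ equals $sk_t+(1-s)k_0$ on $[0,1]$. Off $[0,1]$, it is at least $sk_t+(1-s)k_0-k_t^sk_0^{1-s}$, and Euler's integral gives $k_t^sk_0^{1-s}=\E k_{tZ_s}$ there. Since differences of the functions $k_t$ integrate to zero, the integral is at least $\E\int_0^1k_{tZ_s}(z)\,dz$. That is,
\[
s\Lambda(t)+(1-s)\Lambda(0)\ge\frac{\E(tZ_s)^\kappa+\E(1-tZ_s)^\kappa}{2\omega_{1/2}}.
\]
The reverse Minkowski inequality, applied to $1-tZ_s=(1-t)+t(1-Z_s)$, gives $(\E(1-tZ_s)^\kappa)^{1/\kappa}\ge1-t+t\omega_{1-s}^{1/\kappa}$. By the arithmetic-geometric mean inequality,
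\begin{equation}\label{star}
\big(s\Lambda(t)+(1-s)\Lambda(0)\big)^{2/\kappa}\ge\gamma^2\big[t^2(\omega_s\omega_{1-s})^{1/\kappa}+t(1-t)\omega_s^{1/\kappa}\big].
\end{equation}
Letting $s\to1$, we get
\begin{equation}\label{triv}
r(t)\ge\gamma\sqrt{t(1-t)}.
\end{equation}

From now on we take $s=\Lambda(0)/(\Lambda(0)+\Lambda(t))$. The left side of (\ref{star}) is then $(4s(1-s))^{1/\kappa}r(0)r(t)$. At $t=1$, (\ref{om}) gives $r(0)r(1)\ge1$. If both $r(0)$ and $r(1)$ are at least $1$, we take $l=1$. Otherwise we may assume, by reflection, that $a:=r(0)<1$. We put
\[
w(t):=t+(1-t)a,\qquad l:=w/\sqrt a.
\]
We must show that $a\,r(t)\ge w(t)^2$. This holds at both endpoints. If $\kappa\ge\frac12$, then $l^{2\kappa}$ is convex, and the concavity of $\Lambda$ finishes the proof.

Let $\kappa<\frac12$. By (\ref{phi}), $\log\omega_{1/2}$ is a convex function of $\kappa$ that vanishes at $\kappa=0$. So $\gamma$ decreases in $\kappa$, and its value at $\kappa=\frac12$ gives
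\[
\gamma\ge2\pi/\Gamma(\tfrac34)^4>2.78.
\]
We split the interval at $t_0:=\frac34a^2$.

\emph{The range $t_0\le t<1$.} By concavity $\Lambda(t)\ge\Lambda(0)$, so $s\le\frac12$. Also $1/(2(1-s))\ge(\Lambda(0)/\Lambda(t))^{1/2}$. With $U:=\sqrt{a\,r(t)}$, inequalities (\ref{om}) and (\ref{star}) give
\[
U^2\ge t^2+\gamma t(1-t)(2(1-s))^{-1/\kappa}\ge t^2+\gamma t(1-t)\,a/U.
\]
We have $w^2-t^2=(1-t)a(w+t)$, so $U<w$ would imply $w(w+t)/t>\gamma$. But $w(w+t)/t$ is the sum of $a^2/t$ and an affine function, so it is convex in $t$. Its value at $1$ is $2$, and its value at $t_0$ is
\[
\tfrac43\big(1+\tfrac34a(1-a)\big)\big(1+\tfrac34a(2-a)\big)\le\tfrac43\cdot\tfrac{19}{16}\cdot\tfrac74<2.78.
\]
Hence $U\ge w$.

\emph{The range $0\le t\le t_0$.} By (\ref{triv}), $r(t_0)/a\ge2.4\,(1-\frac34a^2)^{1/2}$. This is at least $1.5$ for $a\le0.9$, and at least $1.2$ for $0.9\le a\le1$. Since $\log1.5>0.375$ and $\log1.2>0.135$, in both cases
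\[
\log(r(t_0)/a)\ge\tfrac32a(1-a)=2t_0(1-a)/a.
\]
The concavity of $\log r$ now gives $\log(r(t)/a)\ge2t(1-a)/a\ge2\log(w(t)/a)$, as required.
\end{proof}

\subsection{Integration over the directions}
Apply Lemma \ref{l4} to $p_i(u,z)=h_{u\cdot v_i}(z)$ and the measure $S(du)\,dz$, and let $\lambda$ be the resulting weight. Let $I_u$ be the smallest closed interval containing all $u\cdot v_i$. Let $q_u$ equal $\prod_ik_{u\cdot v_i}^{\lambda_i}$ off $I_u$ and $0$ on $I_u$. The divergence $D(q_u\|k_x)$ is finite for all $x\in I_u$, since the singularities are integrable and the integrand is $O(|z|^{\kappa-3})$ at infinity.

Put $\delta_i(u):=\frac12D(q_u\|k_{u\cdot v_i})$. Splitting the integral at $u\cdot v_i$ shows that $\delta_i(u)$ is the average of the contributions of the directions $u$ and $-u$ to the divergence in Lemma \ref{l4}. Because $S$ is even,
\begin{equation}\label{dec}
\int\delta_i\,dS\le D_i.
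\end{equation}

If $I_u$ is a point, put $t_{ij}(u):=0$. Otherwise all $\delta_i(u)$ are positive, and we define $t_{ij}(u)\ge0$ by
\[
\varphi(\tfrac12)|u\cdot(v_i-v_j)|^\kappa=t_{ij}(u)^\kappa\sqrt{\delta_i(u)\delta_j(u)}.
\]
In the latter case, rescale $I_u$ to $[0,1]$, let $x_i$ be the image of $u\cdot v_i$, and take $l$ from Lemma \ref{l5}. The numbers $Y_i:=\int_0^{x_i}l^{-2}$ lie in $[0,1]$, because $\int_0^1l^{-2}=1/(l(0)l(1))=1$. Lemma \ref{l5} gives
\[
t_{ij}(u)\le\frac{|x_i-x_j|}{l(x_i)l(x_j)}=|Y_i-Y_j|\le Y_i(1-Y_j)+Y_j(1-Y_i).
\]
Therefore, for every $u$ and all $z_i\ge0$,
\begin{equation}\label{cut}
\sum_{i,j}z_iz_jt_{ij}(u)\le\frac12\Big(\sum_iz_i\Big)^2.
\end{equation}

Put $r_i:=D_i^{1/\kappa}$. By (\ref{dec}), $\int\sqrt{\delta_i\delta_j}\,dS\le\sqrt{D_iD_j}$. H\"older's inequality then gives
\[
F(v_i-v_j)=\Big(\int t_{ij}^\kappa\sqrt{\delta_i\delta_j}\,dS\Big)^{1/\kappa}\le(r_ir_j)^{b/2}\int t_{ij}\sqrt{\delta_i\delta_j}\,dS.
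\]
We use (\ref{cut}) with $z_i=\mu_ir_i^{b/2}\sqrt{\delta_i(u)}$, followed by the triangle inequality in $L^2(S)$ and (\ref{dec}):
\[
2\sum_{i,j}\mu_i\mu_jF(v_i-v_j)\le\int\Big(\sum_i\mu_ir_i^{b/2}\sqrt{\delta_i}\Big)^2dS\le\Big(\sum_i\mu_i\sqrt{r_i}\Big)^2.
\]
This proves Lemma \ref{l3}.

\end{document}
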